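# A short proof of the bounds for the stability radius of a multicriteria Boolean problem with Hölder norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emelichev, Kuzmin and Mychkov bounded the stability radius of a multicriteria linear Boolean problem that has at least one inefficient solution, for arbitrary Hölder norms in the spaces of solutions and criteria. We give a short self-contained proof of their theorem. Both of its upper bounds come from one inequality, applied first to the matrix of the problem and then to the same matrix with one row replaced by zero.

**Mathematics subject classification:** 90C09, 90C27, 90C29, 90C31.

**Keywords and phrases:** Boolean programming, Pareto set, stability radius, Hölder norm, external stability.

## 1 Introduction

The coefficients of a discrete optimization problem are seldom known exactly, and a small error in them can turn a rejected solution into an optimal one. The stability radius measures how much error can be tolerated before this happens. For a single criterion it was studied in [1, 2], and for several criteria in [3–5].

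Emelichev, Kuzmin and Mychkov [6, Theorem 1] obtained one lower and two upper bounds for the radius of a multicriteria linear Boolean problem with an inefficient solution, allowing any pair of Hölder norms. Bounds for quadratic criteria and for parametric optimality principles followed (see e.g. [7, 8]). The proof in [6] treats the two upper bounds separately, each with its own perturbing matrix, norm estimate and verification. For the first bound it selects a criterion for each efficient solution dominating a given one, and then passes through two nested case distinctions.

The present note proves the same theorem with one perturbation and no case distinctions. Instead of verifying that a perturbation creates a new efficient solution, we take a perturbation too small to create one and read off what it says about the matrix. The result is Lemma 1, which holds for every matrix inside the ball of stability. Each upper bound is then a substitution into that lemma.

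Several ingredients are borrowed. The Hölder argument for the lower bound is that of [6]. The sign matrix, the use of external stability and the idea of cancelling a row also occur there. For one criterion with a unique optimum, an inequality of the form (3) below characterizes the Chebyshev stability radius; see [9, Lemmas 2.2 and 2.4] and [2]. Our contribution is the derivation of both upper bounds from Lemma 1. We know of no shorter proof of the theorem, but our detailed comparison is with [6] only, since we have seen only the abstracts of [7, 8].

## 2 Problem statement and basic definitions

Fix $m\ge1$, $n\ge2$ and a set $X\subseteq\{0,1\}^n$ of column vectors with $|X|\ge2$. Write $N_m=\{1,\dots,m\}$. A matrix $A\in\mathbf R^{m\times n}$ with rows $A_i$ defines the problem
$$Z^m(A):\qquad Ax\to\min_{x\in X}.$$
A solution $y$ *dominates* $x$ if $Ay\le Ax$ componentwise and $Ay\ne Ax$. The undominated, or *efficient*, solutions form the Pareto set $P^m(A)$. We denote by $P^m(x,A)$ the set of efficient solutions that dominate $x$.

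The Pareto set is *externally stable* (see e.g. [10]):
$$\forall x\in X\quad\exists y\in P^m(A)\quad(Ay\le Ax).\tag{1}$$
Indeed, among the solutions $y$ with $Ay\le Ax$, one that minimizes $\sum_iA_iy$ is efficient. In particular, $P^m(x,A)\neq\emptyset$ whenever $x$ is inefficient.

Let $p,q\in[1,\infty]$ and $1/p+1/p'=1$, with the convention $1/\infty=0$. (The value $1$ printed for this convention in [6] is a misprint, as formula (2) there shows.) Matrices are measured in the norm
$$\|A\|_{pq}=\big\|(\|A_1\|_p,\dots,\|A_m\|_p)\big\|_q .$$
Thus $\|A_i\|_p\le\|A\|_{pq}$ for every $i$, and a matrix with all entries $\pm1$ has norm
$$K=n^{1/p}m^{1/q}.$$

From now on $C\in\mathbf R^{m\times n}$ is fixed, and the problem $Z^m(C)$ is *non-trivial*, that is, $P^m(C)\ne X$. Its *stability radius* is
$$\rho^m(p,q)=\sup\big\{\varepsilon\ge0:\ P^m(A)\subseteq P^m(C)\text{ whenever }\|A-C\|_{pq}<\varepsilon\big\}.$$
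This is the radius of [6], with the perturbed matrix written as $A$. By definition,
$$\|A-C\|_{pq}<\rho^m(p,q)\ \Longrightarrow\ P^m(A)\subseteq P^m(C).\tag{2}$$

## 3 Estimates of the stability radius

Put
$$\varphi^m(p)=\min_{x\in X\setminus P^m(C)}\ \max_{y\in P^m(x,C)}\ \min_{i\in N_m}\frac{C_i(x-y)}{\|x-y\|_{p'}},\qquad \sigma^m(p)=\min_{i\in N_m}\|C_i\|_p .$$
Note that $\varphi^m(p)\ge0$.

**Theorem 1** [6]. *For every non-trivial problem $Z^m(C)$, $m\ge1$, and all $p,q\in[1,\infty]$,*
$$\varphi^m(p)\le\rho^m(p,q)\le\min\big\{n^{1/p}m^{1/q}\varphi^m(\infty),\ \sigma^m(p)\big\}.$$

We abbreviate $\rho=\rho^m(p,q)$.

**Lemma 1.** *Let $\delta>0$ and $\|A-C\|_{pq}+K\delta<\rho$. Then for every $x\in X\setminus P^m(C)$ there is $y\in P^m(C)$ such that*
$$A_i(x-y)\ge\delta\|x-y\|_1>0,\qquad i\in N_m.\tag{3}$$

*Proof.* The row $s=(1-2x_1,\dots,1-2x_n)$ has entries $\pm1$ and satisfies $s(y-x)=\|x-y\|_1$ for all Boolean $y$. Let $B$ be the matrix with rows $A_i+\delta s$. Then $\|B-C\|_{pq}\le\|A-C\|_{pq}+K\delta<\rho$, so (1) and (2) give $y\in P^m(B)\subseteq P^m(C)$ with $By\le Bx$. Row by row, this says $A_i(x-y)\ge\delta s(y-x)=\delta\|x-y\|_1$. The last quantity is positive because $y\in P^m(C)$ and $x\notin P^m(C)$. $\square$

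*Proof of Theorem 1.* Let $\|A-C\|_{pq}<\varphi^m(p)$ and $x\in X\setminus P^m(C)$. For the solution $y$ that attains the maximum in the definition of $\varphi^m(p)$, Hölder's inequality gives
$$A_i(x-y)\ge\big(\varphi^m(p)-\|A_i-C_i\|_p\big)\|x-y\|_{p'}>0,\qquad i\in N_m.$$
Hence $x\notin P^m(A)$, which proves $\rho\ge\varphi^m(p)$.

If $\rho>K\varphi^m(\infty)$, apply Lemma 1 with $A=C$ and $\varphi^m(\infty)<\delta<\rho/K$. For every inefficient $x$, the solution $y$ in (3) lies in $P^m(x,C)$. So (3) yields $\varphi^m(\infty)\ge\delta$, a contradiction.

If $\rho>\|C_k\|_p$ for some $k$, let $A$ be $C$ with its $k$-th row replaced by zero. Then $\|A-C\|_{pq}=\|C_k\|_p<\rho$, so Lemma 1 applies for small $\delta>0$. For any inefficient $x$ and $i=k$, inequality (3) reads $0>0$, a contradiction. $\square$

## 4 Corollaries

The problem $Z^m(C)$ remains non-trivial throughout this section. For $p=q=\infty$ we have $K=1$, and Theorem 1 gives a known formula.

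**Corollary 1** [3]. $\rho^m(\infty,\infty)=\varphi^m(\infty)$.

The last step in the proof of Theorem 1 works equally well if the zero row is replaced by any row that is constant on $X$. This sharpens the bound $\sigma^m(p)$.

**Corollary 2.** *If $a\in\mathbf R^n$ is a row for which $ax$ is constant on $X$, then for all $p,q\in[1,\infty]$,*
$$\rho^m(p,q)\le\min_{i\in N_m}\|C_i-a\|_p .$$

When all solutions have the same number of ones, as spanning trees and assignments do, one may take $a=(t,\dots,t)$ with any real $t$. For example, let $m=n=2$, $X=\{(1,0)^T,(0,1)^T\}$ and $C_1=C_2=(2,1)$. Theorem 1 gives $1/2\le\rho^2(\infty,1)\le1$, while Corollary 2 with $t=3/2$ shows that the radius equals $1/2$.

Lemma 1 also describes the radius exactly as a distance. Let $\mathcal D$ be the set of matrices $A$ such that
$$\exists x\in X\setminus P^m(C)\quad\forall y\in P^m(C)\quad\exists i\in N_m\quad\big(A_i(x-y)\le0\big).$$

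**Corollary 3.** *For all $p,q\in[1,\infty]$,*
$$\rho^m(p,q)=\inf_{A\in\mathcal D}\|A-C\|_{pq}.$$

*Proof.* By Lemma 1 with small $\delta$, no matrix $A$ with $\|A-C\|_{pq}<\rho$ belongs to $\mathcal D$. Conversely, if $A\notin\mathcal D$, then every $x\in X\setminus P^m(C)$ is dominated in $Z^m(A)$, so $P^m(A)\subseteq P^m(C)$. $\square$

From this we recover the known fact that the lower bound of Theorem 1 is attainable.

**Corollary 4** [5]. *If $|P^m(C)|=1$, then $\rho^m(p,q)=\varphi^m(p)$ for all $p,q\in[1,\infty]$.*

*Proof.* Let $P^m(C)=\{y\}$. By (1), $P^m(x,C)=\{y\}$ for every $x\in X\setminus\{y\}$. The set $\mathcal D$ is the union of the half-spaces $\{A:A_i(x-y)\le0\}$ over $x\in X\setminus\{y\}$ and $i\in N_m$. By the duality of $l_p$ and $l_{p'}$, the distance from $C$ to such a half-space is $C_i(x-y)/\|x-y\|_{p'}$. The least of these distances is $\varphi^m(p)$. $\square$

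## References

[1] Leontev V. K. *Stability in linear discrete problems.* Problems of Cybernetics, 1979, **35**, 169–184 (in Russian).

[2] Sotskov Yu. N., Leontev V. K., Gordeev E. N. *Some concepts of stability analysis in combinatorial optimization.* Discrete Applied Mathematics, 1995, **58**, No. 2, 169–190.

[3] Emelichev V. A., Podkopaev D. P. *On a quantitative measure of stability for a vector problem in integer programming.* Computational Mathematics and Mathematical Physics, 1998, **38**, No. 11, 1727–1731.

[4] Emelichev V., Podkopaev D. *Quantitative stability analysis for vector problems of 0-1 programming.* Discrete Optimization, 2010, **7**, No. 1-2, 48–63.

[5] Emelichev V. A., Kuzmin K. G. *Stability radius of a vector integer linear programming problem: case of a regular norm in the space of criteria.* Cybernetics and Systems Analysis, 2010, **46**, No. 1, 72–79.

[6] Emelichev V. A., Kuzmin K. G., Mychkov V. I. *Estimates of stability radius of multicriteria Boolean problem with Hölder metrics in parameter spaces.* Bul. Acad. Ştiinţe Repub. Mold. Mat., 2015, No. 2(78), 74–81.

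[7] Emelichev V. A., Nikulin Yu. V. *Aspects of stability for multicriteria quadratic problems of Boolean programming.* Bul. Acad. Ştiinţe Repub. Mold. Mat., 2018, No. 2(87), 30–40.

[8] Emelichev V., Nikulin Yu. *Aspects of stability of multicriteria Boolean linear programming problem with parametric optimality.* Proceedings of the Institute of Applied Mathematics, 2020, **9**, No. 2, 99–108.

[9] Friedlander M. P. *Smoothed analysis of stability radii over 0/1 polytopes.* Preprint, 2026, arXiv:2611.01584.

[10] Podinovski V. V., Nogin V. D. *Pareto-optimal solutions of multicriteria problems.* FIZMATLIT, Moscow, 2007 (in Russian).
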